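\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Necessary and sufficient conditions for an optimum\\
in a growth model with state constraint and non-concave technology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Ramsey--Skiba problem of maximizing $\int_0^\infty e^{-\rho t}u(c)\dd t$ subject to $\dot k=F(k)-c$ and $k\ge0$, over locally integrable controls $c\ge0$.

The utility is differentiable, strictly concave, unbounded, null at zero, and satisfies the Inada conditions. The technology is only continuous, null at zero, positive for large capital, and such that capital cannot blow up in finite time. No growth condition links $u$, $F$ and $\rho$.

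We characterize the finiteness of the value by an integral test, and the existence of an optimal control at every initial capital by means of a scalar differential equation. When $F$ is concave for large capital, as in Bartaloni (2014), both questions are decided by one explicit integral depending on a parameter. The value is finite if and only if the set where this integral converges is non-empty; optimal controls then exist at every initial capital if and only if this set is open. Both alternatives occur. Finally, when $F>0$ on $(0,\infty)$ and $1/F$ is not integrable at zero, we determine all the continuous viscosity solutions of the Hamilton--Jacobi--Bellman equation that vanish at the origin.
\end{abstract}

\tableofcontents

\section{Introduction}

Growth theory has described saving as the choice of a utility maximizing planner ever since Ramsey (1928). Skiba (1978) and Askenazy--Le Van (1999) allowed the production function $F$ to have a range of increasing returns. First order conditions are then no longer sufficient, so one has to know that an optimum exists before relying on them.

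Bartaloni (2014) considers an increasing, concave--convex--concave $F$ with $F'(k)\to L>0$ as $k\to\infty$, the constraint $k\ge0$, and locally integrable controls; see also Acquistapace--Bartaloni (2017). He proves that the value function $V$ is finite, that every initial capital has an optimal control, and that $V$ is a viscosity solution of the Hamilton--Jacobi--Bellman equation (HJB). His hypothesis linking the utility $u$ to the discount rate $\rho$ is
\begin{equation}\label{old}
\lim_{t\to\infty}e^{\epsilon_0t}e^{-\rho t}u\big(e^{(L+\epsilon_0)t}\big)=0\qquad\text{for some }\epsilon_0>0 .
\end{equation}
Other sufficient conditions for non-concave growth models are due to d'Albis--Gourdel--Le Van (2008) and Akao--Ishii--Kamihigashi--Nishimura (2019). The general infinite horizon theorems of Balder (1983), Dmitruk--Kuz'kina (2005) and Besov (2018) require, in one form or another, that the utility collected after time $T$ be uniformly small for large $T$.

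Sharp conditions are known in portfolio theory, where the budget constraint is linear: see Kramkov--Schachermayer (1999, 2003) and Mostovyi (2015). They rest on convex duality, whereas our admissible controls need not form a convex set. To our knowledge, no necessary and sufficient condition has been given for the non-concave growth model.

We provide one. We keep Bartaloni's assumptions on $u$, except for \eqref{old} and the existence of $u''$. The technology is any continuous function with $F(0)=0$ which is positive on some half-line $[a,\infty)$ and satisfies $\int_a^\infty\dd k/F=\infty$. Put $\Psi(k)=\exp(\rho\int_a^k\dd x/F)$ for $k\ge a$. The results are the following.

1. An integral test defines a number $\lambda_*\in[0,\infty]$. The value function is finite if and only if $\lambda_*<\infty$, and $\rho V/\Psi\to\lambda_*$ at infinity (Theorem \ref{finite}).

2. A scalar differential equation defines a set $D\subseteq(0,\infty)$, which is a half-line with endpoint $\lambda_*$ when $\lambda_*<\infty$. In that case every initial capital has an optimal control if and only if $D$ is open. Otherwise the initial capitals without an optimal control form a half-line (Theorem \ref{main}). Uniform smallness of the tails over all admissible controls corresponds only to the case $\lambda_*=0$.

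3. If $F$ is concave on $[a,\infty)$, which covers all of Bartaloni's technologies, then
\[
D=\Big\{\lambda>0:\ \int_a^\infty (u')^{-1}\Big(\frac{\lambda\Psi(k)}{F(k)}\Big)\frac{\dd k}{F(k)^2}<\infty\Big\}
\]
(Theorem \ref{concave}). For instance, take $\rho=1$ and, for large arguments,
\[
F(k)=k+\frac{k}{\log k},\qquad u'(c)=\frac1{\log c+\nu\log\log c}.
\]
Then $0<\lambda_*<\infty$ for every $\nu$, and optimal controls exist at all initial capitals exactly when $\nu\le1$. If $F$ is merely non-decreasing on $[a,\infty)$, a finite value implies existence provided that $\limsup_{c\to\infty}cu'(c)/u(c)<1$. For every other $u$ in our class this implication fails for some increasing $F$ (Theorem \ref{monotone}).

4. Let $F>0$ on $(0,\infty)$, $\int_0^a\dd k/F=\infty$ and $\lambda_*<\infty$. Then HJB has exactly one continuous viscosity solution with $v(0)=0$ and $\rho v/\Psi\to\lambda$ for each $\lambda\ge\lambda_*$, and no other with $v(0)=0$. The smallest is $V$ (Theorem \ref{hjb}).

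For a general technology with $0<\lambda_*<\infty$ we do not reduce the question whether $\lambda_*\in D$ to a quadrature: there the criterion is the differential equation.

Several ideas are borrowed. The shape of the criterion is modelled on the complete market case of Kramkov--Schachermayer (1999), where existence depends on the behaviour of a dual function at the threshold of its finiteness. Theorem \ref{monotone} is the analogue of their theorem on asymptotic elasticity, a notion which in growth theory goes back to Brock--Gale (1969). Compactness through convex combinations is standard in portfolio theory. Ramsey (1928) already used capital as the independent variable, and generalized solutions of allocation problems appear in Artstein (1980). The monotonicity of optimal paths in one dimension is classical, see Hartl (1987). For concave models, Hosoya (2023, 2024) characterizes the value function among increasing concave solutions of HJB by a growth condition, and gives examples of non-uniqueness, one of them built from multiples of $\Psi$.

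Section 2 sets up the model and Section 3 collects the tools. Section 4 deals with the finiteness and the growth of $V$. Section 5 proves the existence criterion, and Section 6 makes it explicit. Section 7 is devoted to HJB.

\section{The model}

\subsection{Qualitative description}

Capital grows fastest when nothing is consumed. We therefore measure a stock $k$ by the time $\tau(k)$ that this pure accumulation path needs in order to reach it. A planner who consumes a fraction $\theta$ of output moves along this scale at speed $1-\theta$, so consumption is paid for in \emph{delay}.

The number $\lambda_*$ is the marginal price that the remote future offers for delay. If $\lambda_*>0$, a plan that stays within a bounded delay from pure accumulation leaves something of value unused, and so it is not optimal. Existence fails when the principle of dynamic programming singles out only plans of this kind.

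\subsection{Quantitative description}

\begin{defn}\label{data}
The data are a number $\rho>0$ and two functions subject to the following conditions, which are assumed throughout.
\begin{itemize}
\item[(F)] $F:[0,\infty)\to\mathbb R$ is continuous, $F(0)=0$, and for some $a>0$ we have $F>0$ on $[a,\infty)$ and $\int_a^\infty\dd k/F(k)=\infty$.
\item[(U)] $u\in\mathcal C^0([0,\infty))\cap\mathcal C^1((0,\infty))$ is strictly concave, $u(0)=0$, $u(\infty)=\infty$, $u'(0^+)=\infty$ and $u'(\infty)=0$.
\end{itemize}
We put $I:=(u')^{-1}$ and $u^*(p):=\sup_{c\ge0}\{u(c)-pc\}$ for $p\in\mathbb R$.
\end{defn}

Thus $u^*=\infty$ on $(-\infty,0]$. For $p>0$ the supremum is attained only at $c=I(p)$. On $(0,\infty)$ the function $u^*$ is $\mathcal C^1$, with derivative $-I$, and decreases from $\infty$ to $0$.

\begin{defn}
For $k_0\ge0$, the set $\Lambda(k_0)$ of \emph{admissible pairs} consists of the pairs $(k,c)$ of non-negative functions on $[0,\infty)$, with $k$ locally absolutely continuous and $c$ locally integrable, such that
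\[
k(0)=k_0,\qquad \dot k=F(k)-c\quad\text{a.e.}
\]
We write
\[
U_T(c):=\int_0^Te^{-\rho t}u(c(t))\dd t,\qquad U:=U_\infty,\qquad V(k_0):=\sup_{(k,c)\in\Lambda(k_0)}U(c).
\]
A pair in $\Lambda(k_0)$, or its control $c$, is \emph{optimal} if $U(c)=V(k_0)<\infty$.
\end{defn}

We use pairs because $c$ need not determine $k$ when $F$ is not Lipschitz.

\begin{defn}\label{defD}
Let $\tau(k):=\int_a^k\dd x/F(x)$ for $k\ge a$, let $\tau:=0$ on $[0,a]$, and let $\Psi:=e^{\rho\tau}$. Let $K:[0,\infty)\to[a,\infty)$ be the inverse of $\tau|_{[a,\infty)}$, so that $K'=F(K)$. For $s\ge0$ and $\lambda\ge0$ put
\[
f(s):=F(K(s)),\qquad q(s):=e^{-\rho s}f(s),\qquad
\gamma(s,\lambda):=\sup_{0\le\theta<1}\frac{e^{-\rho s}u(\theta f(s))-\lambda\theta}{1-\theta}\in[0,\infty].
\]

i) With the convention $\inf\emptyset=\infty$, we define
\[
\lambda_*:=\inf\Big\{\lambda>0:\ \int_S^\infty\gamma(s,\lambda)\dd s<\infty\text{ for some }S\Big\}.
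\]

ii) $D$ is the set of the numbers $\lambda>0$ for which there are $x_0\ge a$ and $v\in\mathcal C^1([x_0,\infty))$ such that
\begin{gather*}
\rho v=Fv'+u^*(v'),\qquad v'>u'(F),\qquad \lim_{k\to\infty}\frac{\rho v(k)}{\Psi(k)}=\lambda,\\
\int_{x_0}^\infty\Big(\frac1{F-I(v')}-\frac1F\Big)\dd k<\infty .
\end{gather*}
\end{defn}

The last integral is the total delay caused by the feedback $c=I(v'(k))$. The function $\gamma$ is lower semicontinuous, and non-increasing in $\lambda$.

\begin{rem}
Increasing $a$ translates the variable $s$ and multiplies $\lambda_*$ and $D$ by a positive constant, so none of our criteria depends on $a$. The data of Bartaloni (2014) satisfy (F) and (U), with $F$ concave on $[a,\infty)$ for large $a$.
\end{rem}

\section{Preliminary results}

\begin{rem}\label{clock}
Let $k\ge0$ solve the state equation on an interval starting at $0$, with $c\ge0$. The function $s(t):=\tau(k(t))$ is locally absolutely continuous. We have $\dot s=1-c/F(k)$ a.e.\ on $\{k>a\}$, and $\dot s=0$ a.e.\ elsewhere. Hence $t-s(t)$ is non-decreasing, and
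\begin{equation}\label{bound}
k(t)\le K(\tau(k_0)+t).
\end{equation}
For an admissible pair, the limit
\[
Y(k):=\lim_{t\to\infty}e^{-\rho t}\Psi(k(t))\in[0,\Psi(k_0)]
\]
therefore exists. It is positive if and only if $t-s(t)$ is bounded, and in that case $k(t)\to\infty$.

Suppose that $w:[0,\infty)\to\mathbb R$ is locally bounded and $w/\Psi\to b\in\mathbb R$ at infinity. Then $|w-b\Psi|\le\epsilon\Psi+C_\epsilon$ for every $\epsilon>0$, so
\begin{equation}\label{limit}
\lim_{t\to\infty}e^{-\rho t}w(k(t))=bY(k).
\end{equation}
\end{rem}

\begin{lem}\label{correct}
Let $x\ge0$ be measurable and locally bounded on $[0,\infty)$, let $c\ge0$ be locally integrable, and suppose that
\[
x(t)-x(r)\le\int_r^t\big(F(x)-c\big)\qquad\text{for all }0\le r\le t .
\]
Then for every $k_0\ge x(0)$ there is $k\ge x$ such that $(k,c)\in\Lambda(k_0)$.
\end{lem}

\begin{proof}
By Carath\'eodory's existence theorem, the problem $\dot k=F(\max\{k,x(t)\})-c(t)$, $k(0)=k_0$, has a non-extendable solution on some interval $[0,T)$. Suppose that $k(t)<x(t)$ for some $t<T$. Let $r_*$ be the supremum of the set $\{r\le t:k(r)\ge x(r)\}$, and take $r_j\to r_*$ in this set. Since $k<x$ on $(r_*,t]$,
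\[
0<x(t)-k(t)\le\int_{r_j}^{r_*}\big|F(x)-F(\max\{k,x\})\big|\longrightarrow0,
\]
a contradiction. So $k\ge x\ge0$, and $k$ solves the state equation. By \eqref{bound}, $T=\infty$.
\end{proof}

\begin{rem}\label{dpprem}
The choice $x=c=0$ shows that $\Lambda(k_0)\ne\emptyset$. For $b\ge0$ define
\[
V_b(k_0):=\sup_{(k,c)\in\Lambda(k_0)}\{U(c)+bY(k)\}\in[0,\infty],
\]
so that $V_0=V$. By Lemma \ref{correct}, $V_b$ is non-decreasing. Admissible pairs can be translated and concatenated, and $Y(k)=e^{-\rho T}Y(k(T+\cdot))$. Hence, for every $(k,c)\in\Lambda(k_0)$ and $T\ge0$,
\begin{equation}\label{dpp}
U(c)+bY(k)\ \le\ U_T(c)+e^{-\rho T}V_b(k(T))\ \le\ V_b(k_0).
\end{equation}
\end{rem}

The next lemma uses the theorem of Koml\'os (1967): a bounded sequence in $L^1$ of a finite measure space has a subsequence whose Ces\`aro means converge almost everywhere.

\begin{lem}\label{compact}
For every sequence $(k_n,c_n)$ in $\Lambda(k_0)$ there are a subsequence and a pair $(k,c)\in\Lambda(k_0)$ such that, along the subsequence,
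\[
\lim_n k_n(T)\le k(T),\qquad\lim_nU_T(c_n)\le U_T(c)\qquad\text{for all }T\in\mathbb N .
\]
\end{lem}

\begin{proof}
By \eqref{bound} the $k_n$ are uniformly bounded on $[0,T]$. The state equation then gives $\int_0^Tc_n\le C_T$, and a uniform bound on the variation of $k_n$ on $[0,T]$. By Helly's theorem we may assume that $k_n\to x$ pointwise on $[0,\infty)$. We may also assume that $U_T(c_n)$ has a limit for each $T\in\mathbb N$.

The sequence $(c_n)$ is bounded in $L^1(\omega\dd t)$ for a suitable positive integrable weight $\omega$. So we may assume that its Ces\`aro means $\bar c_n$ converge a.e.\ to some $c\ge0$. By Fatou's lemma and dominated convergence,
\[
\int_r^tc\le\lim_n\int_r^tc_n=x(r)-x(t)+\int_r^tF(x).
\]
Lemma \ref{correct} gives $k\ge x$ with $(k,c)\in\Lambda(k_0)$.

Fix $p>0$. The concavity of $u$, and Fatou's lemma applied to $u^*(p)+p\bar c_n-u(\bar c_n)\ge0$, yield
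\[
\lim_nU_T(c_n)\le\limsup_nU_T(\bar c_n)\le U_T(c)+pC_T .
\]
Now let $p\to0$.
\end{proof}

We turn to the function $\gamma$. Put
\[
h(s):=e^{-\rho s}u(f(s)),\qquad g(s,\lambda):=e^{-\rho s}u^*\big(\lambda/q(s)\big).
\]

\begin{lem}\label{gamma}
i) If $\lambda<h(s)$, then $\gamma(s,\lambda)=\infty$.

ii) The equation
\begin{equation}\label{price}
\lambda=p\,q(s)+e^{-\rho s}u^*(p)
\end{equation}
has a root $p>u'(f(s))$ if and only if $\lambda>h(s)$. This root $P=P(s,\lambda)$ is unique, and is a $\mathcal C^1$ function of $(e^{\rho s}\lambda,f(s))$. Moreover
\[
\gamma(s,\lambda)=e^{-\rho s}u^*(P),\qquad
m(s,\lambda):=-\partial_\lambda\gamma(s,\lambda)=\frac{I(P)}{f(s)-I(P)} .
\]
In particular $\gamma$ and $m$ are continuous on $\{\lambda>h(s)\}$, and $m$ is decreasing in $\lambda$.

iii) If $\lambda>h(s)$ and $0\le\mu<\lambda$, then $g(s,\lambda)\le\gamma(s,\lambda)$ and
\[
\gamma(s,\lambda)+(\lambda-\mu)m(s,\lambda)\le\gamma(s,\mu).
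\]

iv) If $\mu>0$ and $g(s,\mu)\le\lambda-\mu$, then $\gamma(s,\lambda)\le g(s,\mu)$.
\end{lem}

\begin{proof}
i) Let $\theta\to1$.

ii) The function $p\mapsto pf+u^*(p)$ equals $u(f)$ at $p=u'(f)$. For larger $p$ its derivative is $f-I(p)>0$, and it tends to $\infty$. With the implicit function theorem, this gives the statements about $P$. Put $G:=e^{-\rho s}u^*(P)$. Then
\[
e^{-\rho s}u(\theta f)\le G+\theta Pq=(1-\theta)G+\lambda\theta,
\]
with equality at $\theta_0:=I(P)/f<1$. Hence $\gamma=G$. The formula for $m$ follows from $\partial_\lambda P=e^{\rho s}/(f-I(P))$.

iii) The first inequality holds because $P\le\lambda/q$. For the second, use $\theta_0$ in the supremum defining $\gamma(s,\mu)$, and note that $m=\theta_0/(1-\theta_0)$.

iv) We have $e^{-\rho s}u(\theta f)\le g(s,\mu)+\mu\theta\le(1-\theta)g(s,\mu)+\lambda\theta$.
\end{proof}

\begin{rem}\label{profile}
We call $z(s):=\rho e^{-\rho s}v(K(s))$ the \emph{profile} of a function $v$. Wherever $p:=v'(K(s))$ exists,
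\begin{equation}\label{zprime}
z'(s)=-\rho\big(z(s)-p\,q(s)\big).
\end{equation}
By Lemma \ref{gamma}, ii), the first two conditions on $v$ in Definition \ref{defD} mean that $z>h$ and $p=P(s,z)$. Consequently $\lambda>0$ belongs to $D$ if and only if there is $z\in\mathcal C^1([S,\infty))$, for some $S\ge0$, such that
\begin{equation}\label{ode}
z>h,\qquad z'=-\rho\gamma(s,z),\qquad z(\infty)=\lambda,\qquad\int_S^\infty m(s,z(s))\dd s<\infty .
\end{equation}
\end{rem}

\begin{lem}\label{Dlem}
i) If $z:[S,\infty)\to[0,\infty)$ is non-increasing and $z'\le-\rho\gamma(s,z)$ a.e., then $z(\infty)\ge\lambda_*$.

ii) If $h<\lambda$ near infinity, and $\gamma(\cdot,\lambda)$ and $m(\cdot,\lambda)$ are integrable near infinity, then $\lambda\in D$.

iii) $(\lambda_*,\infty)\subseteq D\subseteq[\lambda_*,\infty)$.
\end{lem}

\begin{proof}
i) If $\lambda>z(\infty)$, then $\rho\gamma(s,\lambda)\le-z'(s)$ for almost every large $s$, and $-z'$ is integrable.

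ii) Take $S$ large, with $\rho\int_S^\infty m(s,\lambda)\dd s\le\frac12$. On $[\lambda,\infty)$ the function $\gamma(s,\cdot)$ has Lipschitz constant $m(s,\lambda)$. So the map
\[
z\longmapsto\lambda+\rho\int_{\cdot}^\infty\gamma(r,z(r))\dd r
\]
is a contraction on the bounded continuous functions $z\ge\lambda$ on $[S,\infty)$. Its fixed point satisfies \eqref{ode}.

iii) The second inclusion follows from i). For the first, let $\lambda>\mu>\lambda_*$. Then $\gamma(\cdot,\mu)$ is integrable near infinity. By Lemma \ref{gamma}, i) and the continuity of $h$, we have $h\le\mu$ there. By Lemma \ref{gamma}, iii), part ii) applies.
\end{proof}

Thus $D\neq\emptyset$ if and only if $\lambda_*<\infty$, and $D$ is open if and only if $\lambda_*\notin D$.

\section{Basic qualitative properties of the value function}

We first bound from below the growth of any supersolution.

\begin{lem}\label{lower}
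Let $v:[a,\infty)\to[0,\infty)$ be such that $v/\Psi$ is non-increasing and
\begin{equation}\label{super}
\rho v\ge Fv'+u^*(v')
\end{equation}
almost everywhere. Then its profile satisfies $z'\le-\rho\gamma(s,z)$ a.e., and $\lim_{k\to\infty}\rho v/\Psi\ge\lambda_*$.
\end{lem}

\begin{proof}
By \eqref{super}, $\rho v\ge u(\theta F)+(1-\theta)Fv'$ for all $\theta\in[0,1)$. Multiplying by $e^{-\rho s}$ and using \eqref{zprime}, we get
\[
z\ge e^{-\rho s}u(\theta f)+(1-\theta)(z+z'/\rho).
\]
This says that $-z'/\rho\ge\gamma(s,z)$. Now apply Lemma \ref{Dlem}, i).
\end{proof}

\begin{thm}[\textbf{Finiteness and growth of the value function}]\label{finite}
Assume (F) and (U).

i) If $\lambda_*=\infty$, then $V=\infty$ on $[a,\infty)$.

ii) If $\lambda_*<\infty$, then $V$ is finite on $[0,\infty)$. On $[a,\infty)$ it is locally Lipschitz, and $\rho V/\Psi$ is non-increasing with limit $\lambda_*$. Moreover $V$ satisfies \eqref{super} at each of its points of differentiability in $(a,\infty)$.

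iii) If $\lambda_*/\rho\le b<\infty$, then $V_b$ is finite and $V_b/\Psi\to b$ at infinity. For $b=\lambda_*/\rho$ we have $V_b=V$.
\end{thm}

\begin{proof}
Using $c=0$ and $k=K(s+\cdot)$ in \eqref{dpp}, we see that $V/\Psi$ is non-increasing on $[a,\infty)$. Since $V$ is non-decreasing, there are two cases: either $V=\infty$ on $[a,\infty)$, or $V$ is finite everywhere and locally Lipschitz on $[a,\infty)$.

Consider the second case, and let $V$ be differentiable at $x=K(s)>a$. For $\theta\ge0$, the functions $k(t)=K(s+(1-\theta)t)$ and $c=\theta F(k)$ solve the state equation for small $t$, and can be continued to an admissible pair. Differentiating the second inequality of \eqref{dpp} at $T=0$ gives
\[
\rho V(x)\ge u(\theta F(x))+(1-\theta)F(x)V'(x).
\]
The supremum over $\theta\ge0$ is \eqref{super}. By Lemma \ref{lower},
\begin{equation}\label{lowerV}
\lambda_*\le\lim_{k\to\infty}\rho V/\Psi<\infty .
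\end{equation}
This proves i).

Now let $\lambda_*\le\rho b<\lambda<\infty$. Then $\lambda\in D$; let $v$ and $x_0$ be as in Definition \ref{defD}. Extend $v$ affinely to $[0,x_0]$ with slope $v'(x_0)>0$. For a large constant $C$, the function $w:=v+C$ is non-negative, of class $\mathcal C^1$, and satisfies \eqref{super} on all of $[0,\infty)$. Along any admissible pair,
\[
\frac{\mathrm d}{\mathrm dt}\big(e^{-\rho t}w(k)\big)\le-e^{-\rho t}\big(u^*(w'(k))+w'(k)c\big)\le-e^{-\rho t}u(c).
\]
Integrating and using \eqref{limit}, we obtain $U(c)+(\lambda/\rho)Y(k)\le w(k_0)$. Hence $V\le V_b\le w$. Letting $\lambda\downarrow\rho b$ gives $\limsup V_b/\Psi\le b$. With $b=\lambda_*/\rho$ and \eqref{lowerV}, this completes the proof of ii).

The control $c=0$ shows that $V_b\ge b\Psi$ on $[a,\infty)$, so $V_b/\Psi\to b$. Finally, let $T\to\infty$ in the inequality $U_T(c)+e^{-\rho T}V(k(T))\le V(k_0)$. By \eqref{limit} we get $U(c)+(\lambda_*/\rho)Y(k)\le V(k_0)$, whence $V_{\lambda_*/\rho}=V$.
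\end{proof}

\section{Existence of the optimal control}

This section proves the main result.

\begin{thm}[\textbf{Existence criterion}]\label{main}
Assume (F) and (U). The value function is finite on $[0,\infty)$ if and only if $D\ne\emptyset$. In that case:

i) if $D$ is open, in particular if $\lambda_*=0$, then every $k_0\ge0$ has an optimal pair;

ii) if $D$ is not open, then the initial states without an optimal pair form a non-empty interval, unbounded above.
\end{thm}

The first assertion follows from Theorem \ref{finite} and Lemma \ref{Dlem}. For the rest of the section we assume $\lambda_*<\infty$, and we denote by $Z$ the profile of $V$. It is locally Lipschitz and non-increasing, and by Theorem \ref{finite} and Lemma \ref{lower},
\begin{equation}\label{Z}
Z'\le-\rho\gamma(s,Z)\ \text{ a.e.},\qquad Z(\infty)=\lambda_* .
\end{equation}
The proof has three steps.

\medskip\noindent\textbf{\emph{Step 1.}} We show that the problem always has a solution once capital left at infinity is given its value.

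\begin{prop}\label{relaxed}
If $b\ge\lambda_*/\rho$, the supremum defining $V_b(k_0)$ is attained for every $k_0\ge0$.
\end{prop}

\begin{proof}
Apply Lemma \ref{compact} to a maximizing sequence, obtaining a pair $(k,c)$. By Theorem \ref{finite}, iii), $V_b\le(b+\epsilon)\Psi+C_\epsilon$ for every $\epsilon>0$. Write the first inequality of \eqref{dpp} for $(k_n,c_n)$ and let $n\to\infty$. This gives
\[
V_b(k_0)\le U_T(c)+e^{-\rho T}\big[(b+\epsilon)\Psi(k(T))+C_\epsilon\big]\qquad\text{for all }T\in\mathbb N.
\]
Let $T\to\infty$ and then $\epsilon\to0$.
\end{proof}

We call a pair $(k,c)\in\Lambda(k_0)$ \emph{calibrated} if
\begin{equation}\label{calib}
V(k_0)=U_T(c)+e^{-\rho T}V(k(T))\qquad\text{for all }T\ge0 .
\end{equation}
By \eqref{dpp}, optimal pairs are calibrated, and so are the maximizers for $V_{\lambda_*/\rho}=V$. Hence every initial state has a calibrated pair. By \eqref{limit}, a calibrated pair satisfies $V(k_0)=U(c)+(\lambda_*/\rho)Y(k)$. Therefore
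\begin{equation}\label{optiff}
(k,c)\text{ is optimal}\iff(k,c)\text{ is calibrated and }\lambda_*Y(k)=0 .
\end{equation}

\medskip\noindent\textbf{\emph{Step 2.}} We describe the calibrated pairs that start from a large capital.

\begin{prop}\label{structure}
Suppose that $\lambda_*>0$ and that $Z>h$ on $[S,\infty)$ for some $S>0$. Then, for every sufficiently large $k_0$, the function $Z$ is a $\mathcal C^1$ solution of $Z'=-\rho\gamma(s,Z)$ on $[\tau(k_0),\infty)$, and every calibrated pair in $\Lambda(k_0)$ satisfies
\[
Y(k)>0\iff\int_S^\infty m(s,Z(s))\dd s<\infty .
\]
\end{prop}

\begin{proof}
Let $k_0>K(S)$, let $(k,c)\in\Lambda(k_0)$ be calibrated, and let $T_*\le\infty$ be the first time at which $k=K(S)$. By \eqref{calib}, $V\circ k$ is locally absolutely continuous and
\begin{equation}\label{dV}
(V\circ k)'=\rho V(k)-u(c)\quad\text{a.e.}
\end{equation}

\emph{The orbit is monotone.} Fix $x\ge K(S)$ and put $p_0:=u'(F(x))$. Since $u(c)\le u^*(p_0)+p_0(F(k)-\dot k)$, equation \eqref{dV} gives
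\[
\frac{\mathrm d}{\mathrm dt}\big(V(k)-p_0k\big)\ge\rho V(k)-u^*(p_0)-p_0F(k).
\]
The right side is a continuous function of $k$ near $x$. At $k=x$ it equals $\rho V(x)-u(F(x))$, which is positive because $Z>h$. So, while $k$ stays near $x$, the quantity $V(k)-p_0k$ increases at a rate bounded below by a positive constant.

This has three consequences. First, $k$ is locally injective on $[0,T_*)$, hence strictly monotone there. Second, $k(t)$ cannot converge to a point of $[K(S),\infty)$ as $t\to\infty$. Third, $\dot k\ne0$ a.e.\ on $(0,T_*)$, because $V$ is locally Lipschitz. Thus either $k$ increases to $\infty$, or $k$ decreases and reaches $K(S)$ in finite time.

\emph{The control is a feedback.} Let $t<T_*$ be a time at which the state equation and \eqref{dV} hold and $\dot k(t)\ne0$. By the Lipschitz property,
\[
V\big(k(t)+\delta\dot k(t)\big)=V(k(t+\delta))+o(\delta)\qquad(\delta\to0).
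\]
So $p:=V'(k(t))$ exists, and $\rho V(k)=u(c)+p(F(k)-c)$ at time $t$. Comparing with \eqref{super}, we find $p>0$ and $c(t)=I(p)$. With $s=\tau(k(t))$, and using \eqref{zprime}, we conclude that
\begin{equation}\label{feedback}
c(t)=I(p),\qquad Z(s)=p\,q(s)+e^{-\rho s}u^*(p),\qquad Z'(s)=-\rho e^{-\rho s}u^*(p).
\end{equation}
The map $\tau\circ k$ sends null sets to null sets. Hence \eqref{feedback} holds for almost every $s$ in the range of $\tau\circ k$ on $[0,T_*)$.

\emph{The orbit does not decrease if $k_0$ is large.} Let $\chi:=u^{-1}$ and
\[
N(y):=u^*\big(u'(\chi(y))\big)=y-\frac{\chi(y)}{\chi'(y)}\qquad(y>0).
\]
The function $N$ is positive and increasing. If $k$ decreases, then $c>F(k)$ a.e.\ on $(0,T_*)$, so that
\[
u(c)=\rho V(k)+p(c-F(k))\ge e^{\rho s}Z(s)\ge\lambda_*e^{\rho s}.
\]
Since $u^*(p)=N(u(c))$, it follows from \eqref{feedback} that
\[
-Z'(s)\ge\rho e^{-\rho s}N(\lambda_*e^{\rho s})\qquad\text{for a.e. }s\in[S,\tau(k_0)].
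\]
Suppose that this happens for arbitrarily large $k_0$. As $-Z'$ is integrable and $\lambda_*>0$, we get $\int_1^\infty N(y)y^{-2}\dd y<\infty$. Then $N(y)/y\le\int_y^\infty N(r)r^{-2}\dd r\to0$. So, for large $y$,
\[
\frac{\mathrm d}{\mathrm dy}\log\frac{\chi(y)}y=\frac1{y-N(y)}-\frac1y\le\frac{2N(y)}{y^2}.
\]
Hence $\chi(y)/y$ is bounded at infinity, which contradicts $u'(\infty)=0$.

\emph{Conclusion.} For large $k_0$, every calibrated orbit therefore increases to $\infty$. In \eqref{feedback} we then have $I(p)<f(s)$, so $p=P(s,Z(s))$. Thus $Z'=-\rho\gamma(s,Z)$ a.e.\ on $[\tau(k_0),\infty)$. The right side is continuous, so $Z$ is $\mathcal C^1$ there. Finally, $s(t)=\tau(k(t))$ satisfies $\dot s=1-I(p)/f(s)=1/(1+m(s,Z(s)))$ a.e. Therefore
\[
t-s(t)+s(0)=\int_{s(0)}^{s(t)}m(r,Z(r))\dd r,
\]
and the claim about $Y(k)$ follows from Remark \ref{clock}.
\end{proof}

\medskip\noindent\textbf{\emph{Step 3.}} We can now conclude.

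\begin{proof}[Proof of Theorem \ref{main}]
Suppose that some $k_0$ has no optimal pair, and take a calibrated pair $(k,c)\in\Lambda(k_0)$. By \eqref{optiff}, $\lambda_*>0$ and $Y(k)>0$, so $k(t)\to\infty$. If $k(T)$ had an optimal pair, then by \eqref{calib} its concatenation with $(k,c)|_{[0,T]}$ would be optimal at $k_0$. Hence no $x\ge k_0$ has an optimal pair.

In particular the constant pairs $(x,F(x))$ are not optimal for large $x$, which means that $Z>h$ near infinity. By \eqref{optiff}, the calibrated pairs starting from a large $x$ have $Y>0$. Proposition \ref{structure} now shows that $Z$ satisfies \eqref{ode} with $\lambda=\lambda_*$. So $\lambda_*\in D$, and $D$ is not open. This proves i), and also the shape of the set in ii).

Conversely, let $\lambda_*\in D$, so that $\lambda_*>0$. Let $z$ satisfy \eqref{ode} on $[S,\infty)$, with $S>0$ and $\lambda=\lambda_*$. By \eqref{Z} and the monotonicity of $\gamma$, we have $(Z-z)'\le0$ a.e.\ on $\{Z<z\}$. If $Z-z$ were negative at some point, it would be non-increasing from there on, whereas it tends to $0$. Hence
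\[
Z\ge z>h,\qquad m(s,Z)\le m(s,z)\qquad\text{on }[S,\infty).
\]
By Proposition \ref{structure}, every calibrated pair starting from a large $k_0$ has $Y>0$. By \eqref{optiff}, such a $k_0$ has no optimal pair.
\end{proof}

\begin{rem}\label{tails}
By \eqref{bound} and Theorem \ref{finite},
\[
\sup_{(k,c)\in\Lambda(k_0)}\int_T^\infty e^{-\rho t}u(c)\dd t\le e^{-\rho T}V\big(K(\tau(k_0)+T)\big)\longrightarrow\frac{\lambda_*}\rho\Psi(k_0)\qquad(T\to\infty).
\]
For $k_0\ge a$ equality holds, as one sees by consuming nothing until time $T$. So the tails are uniformly small at every initial state exactly when $\lambda_*=0$.

In that case existence passes to all smaller data, which may include logarithmic utility and technologies that are negative for large capital. Let $F_1\le F$ be continuous with $F_1(0)=0$. Let $u_1:[0,\infty)\to[-\infty,\infty)$ be continuous and concave, with $u_1\le u+C$. Then the supremum in the problem with data $(F_1,u_1)$ is attained whenever it is not $-\infty$.

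Indeed, if $(k,c)$ is admissible for $F_1$, then $(k,c+F(k)-F_1(k))$ is admissible for $F$. So \eqref{bound} holds, and the tails of the positive part of $e^{-\rho t}u_1(c)$ are uniformly small. The proofs of Lemmas \ref{correct} and \ref{compact} apply to $(F_1,u_1)$, with $u^*(p)+C$ in place of $u^*(p)$. The pair that Lemma \ref{compact} associates with a maximizing sequence is then optimal.
\end{rem}

\section{Explicit forms of the criterion}

For technologies that are concave at infinity, the differential equation can be eliminated.

\begin{thm}[\textbf{Eventually concave technologies}]\label{concave}
Assume (F) and (U), and let $F$ be concave on $[a,\infty)$. Put
\[
B(\lambda):=\int_a^\infty I\Big(\frac{\lambda\Psi(k)}{F(k)}\Big)\frac{\dd k}{F(k)^2}.
\]
Then $D=\{\lambda>0:B(\lambda)<\infty\}$. Hence $V$ is finite if and only if this set is non-empty, and every $k_0\ge0$ has an optimal pair if and only if this set is non-empty and open.
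\end{thm}

\begin{proof}
We have $B(\lambda)=\int_0^\infty\beta_\lambda(s)\dd s$, where $\beta_\lambda:=I(\lambda/q)/f$. Being positive and concave on a half-line, $F$ is non-decreasing there. The function $\log q$ is concave, with right derivative
\[
\alpha(s):=F'_+(K(s))-\rho ,
\]
which is bounded on $[1,\infty)$. Hence there is a constant $C$ such that
\begin{equation}\label{doubling}
f(s)\le f(r)\le Cf(s)\qquad\text{for }1\le s\le r\le s+1 .
\end{equation}

Suppose first that $q$ is bounded. Then $g(s,\mu)=O(e^{-\rho s})$ for every $\mu>0$. By Lemma \ref{gamma}, iv), $\lambda_*=0$, so $D=(0,\infty)$. Moreover $p:=\lambda/q(s)$ is bounded away from $0$, and
\[
\lambda\beta_\lambda(s)=e^{-\rho s}pI(p)\le e^{-\rho s}u(I(p)).
\]
So $B(\lambda)<\infty$ for every $\lambda>0$.

From now on $q$ is unbounded, which forces $\alpha>0$ everywhere. Let $p(s)>u'(f(s))$ be locally absolutely continuous on a half-line in $[1,\infty)$, and put
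\begin{equation}\label{zp}
z:=pq+e^{-\rho s}u^*(p),\qquad\mu:=pq .
\end{equation}
By Lemma \ref{gamma}, ii), $z>h$ and $p=P(s,z)$. Differentiating \eqref{zp}, we find
\[
z'+\rho\gamma(s,z)=q\Big[\frac{p'}{1+m(s,z)}+\alpha p\Big]\quad\text{a.e.}
\]
So $z'=-\rho\gamma(s,z)$ is equivalent to the Euler equation
\begin{equation}\label{euler}
(\log\mu)'=-\alpha\,m(s,z).
\end{equation}

Let $\lambda\in D$, and let $z$ be as in \eqref{ode}, with $S\ge1$. Then $p:=P(s,z(s))$ is locally Lipschitz, so \eqref{euler} holds. Take $s$ so large that $\int_s^\infty m(r,z(r))\dd r\le1$. Since $\mu\le z\to\lambda$ and $\alpha$ is non-increasing,
\[
\mu(s)\le\lambda\exp\int_s^\infty\alpha(r)m(r,z(r))\dd r\le\lambda e^{\alpha(s)}\le\lambda\frac{q(s)}{q(s-1)} .
\]
Thus $p(s)\le\lambda/q(s-1)$. By \eqref{doubling},
\[
m(s,z(s))\ge\frac{I(p(s))}{f(s)}\ge\frac{\beta_\lambda(s-1)}C .
\]
Hence $B(\lambda)<\infty$.

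Conversely, let $B(\lambda)<\infty$. Since $q$ increases, \eqref{doubling} gives $\beta_\lambda(s)\le C\int_s^{s+1}\beta_\lambda\to0$. Choose $S\ge1$ with $\beta_\lambda\le\frac12$ on $[S,\infty)$. For $s\ge S$ and $\xi\in\mathbb R$ put
\[
M(s,\xi):=\frac\theta{1-\theta},\qquad\text{where}\quad\theta:=\frac{I\big(\lambda e^{\max\{\xi,0\}}/q(s)\big)}{f(s)}\le\beta_\lambda(s).
\]
The function $M$ is continuous, and $0\le\alpha M\le2\alpha(S)\beta_\lambda$, which is integrable. Carath\'eodory's theorem, applied in the variable $1/s$, gives a solution $\xi\ge0$ of
\[
\xi(s)=\int_s^\infty\alpha(r)M(r,\xi(r))\dd r\qquad(s\ge S).
\]
Put $p:=\lambda e^\xi/q$, so that $I(p)\le f/2$, and define $z$ and $\mu$ by \eqref{zp}. Then $m(s,z)=M(s,\xi)$ is integrable and \eqref{euler} holds. So $z$ is a positive $\mathcal C^1$ solution of $z'=-\rho\gamma(s,z)$. The function $\gamma(s,z)=z-\mu$ is therefore integrable and has a limit at infinity, which must be $0$. Thus $z(\infty)=\mu(\infty)=\lambda$, and $\lambda\in D$.

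The last assertion follows from Theorem \ref{main}.
\end{proof}

\begin{rem}
In the setting of Theorem \ref{concave}, let $L:=\lim_{k\to\infty}F'_+(k)$. If $L<\rho$, then $q$ is bounded and $D=(0,\infty)$. If $L>\rho$, then $q(s+j)\ge e^{(L-\rho)j}q(s)$. Given $\lambda,\lambda'>0$, it follows that $\beta_{\lambda'}(s)\le C^j\beta_\lambda(s+j)$ for a large integer $j$ and all $s\ge1$. So $D$ is $(0,\infty)$ if $B(1)<\infty$, and is empty otherwise.

Bartaloni's hypothesis \eqref{old} gives $D=(0,\infty)$, so his existence theorem is a special case. To see this we may assume $L\ge\rho$. By \eqref{old}, $u(c)=O(c^\kappa)$ at infinity, with $\kappa=(\rho-\epsilon_0)/(L+\epsilon_0)<\rho/L\le1$. Since $u'(c)\le u(c)/c$, we get $I(p)\le1+C'p^{-1/(1-\kappa)}$. As $f(s)=e^{(L+o(1))s}$,
\[
\beta_\lambda(s)\le e^{(-L+o(1))s}+\exp\Big(\Big(\frac{\kappa L-\rho}{1-\kappa}+o(1)\Big)s\Big),
\]
which is integrable.
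\end{rem}

In the next two examples the data are prescribed only for large arguments. They can be completed so as to satisfy all of Bartaloni's assumptions except \eqref{old}, which fails for every value of the real parameter $\nu$.

\begin{exa}
Let $L>\rho$, $\sigma:=1-\rho/L$, $F(k)=Lk+\sqrt k$ and $u'(c)=c^{-\sigma}(\log c)^{-\nu}$. Then $\Psi/F\asymp k^{-\sigma}$ at infinity, and $I(p)\asymp p^{-1/\sigma}|\log p|^{-\nu/\sigma}$ as $p\to0$. So $B(\lambda)$ converges together with $\int^\infty k^{-1}(\log k)^{-\nu/\sigma}\dd k$. If $\nu>\sigma$, every initial state has an optimal pair. If $\nu\le\sigma$, then $V=\infty$ on $[a,\infty)$.
\end{exa}

\begin{exa}\label{critical}
Let $\rho=1$, let $F(k)=k+k/\log k$ for $k\ge a\ge e^2$, and let $u'(c)=1/(\log c+\nu\log\log c)$ for large $c$. With $x=\log k$ and $A=(1+\log a)/a$ we have
\[
\Psi(k)=\frac{Ak}{x+1},\qquad\frac{F(k)}{\Psi(k)}=\frac{x+2+1/x}A .
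\]
For small $p$, the number $c=I(p)$ solves $c(\log c)^\nu=e^{1/p}$, so $I(p)\sim p^\nu e^{1/p}$. Hence $B(\lambda)$ converges together with
\[
\int^\infty x^{-\nu}\exp\Big(\frac x{\lambda A}-x\Big)\dd x .
\]
Thus $D=(1/A,\infty)$ if $\nu\le1$, and $D=[1/A,\infty)$ if $\nu>1$. In both cases $V$ is finite and $V(k)\sim k/\log k$. For $\nu\le1$ every initial state has an optimal pair, although the tails are not uniformly small (Remark \ref{tails}). For $\nu>1$ no large initial state has one; see also Corollary \ref{last}.
\end{exa}

We next allow $F$ to change convexity infinitely often and to grow faster than linearly. Put
\[
J(\lambda):=\int_0^\infty e^{-\rho s}u^*\big(\lambda/q(s)\big)\dd s,\qquad
\mathrm{AE}(u):=\limsup_{c\to\infty}\frac{cu'(c)}{u(c)}\in[0,1].
\]

\begin{thm}[\textbf{Monotone technologies}]\label{monotone}
Assume (U).

i) If $F$ satisfies (F) and is non-decreasing on $[a,\infty)$, then $\lambda_*=\inf\{\lambda>0:J(\lambda)<\infty\}$.

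ii) If in addition $\mathrm{AE}(u)<1$, the following are equivalent: $J(1)<\infty$; $V$ is finite; every $k_0\ge0$ has an optimal pair.

iii) If $\mathrm{AE}(u)=1$, there is a smooth increasing $F$ satisfying (F) for which $V$ is finite and no large $k_0$ has an optimal pair.
\end{thm}

\begin{proof}
i) If $\lambda>\lambda_*$, then $h<\lambda$ near infinity, as in the proof of Lemma \ref{Dlem}. So $J(\lambda)<\infty$ by Lemma \ref{gamma}, iii).

Conversely, let $J(\mu)<\infty$ and $\mu<\mu'<\lambda$, and define $r_0$ by $e^{\rho r_0}=\mu'/\mu$. Since $f$ is non-decreasing, $\mu/q(s+r)\le\mu'/q(s)$ for $0\le r\le r_0$. Hence
\[
r_0e^{-\rho r_0}g(s,\mu')\le\int_s^{s+r_0}g(r,\mu)\dd r\longrightarrow0 .
\]
By Lemma \ref{gamma}, iv), $\gamma(s,\lambda)\le g(s,\mu')\le g(s,\mu)$ for large $s$. So $\lambda_*\le\lambda$.

ii) There are $\kappa\in(0,1)$ and $p_0>0$ such that $pI(p)\le\kappa u(I(p))$ for $p\le p_0$. This means that $-p(u^*)'(p)\le\frac\kappa{1-\kappa}u^*(p)$ for such $p$. It follows that
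\[
u^*(\eta p)\le\eta^{-\kappa/(1-\kappa)}u^*(p)+u^*(\eta p_0)\qquad(p>0,\ 0<\eta<1).
\]
So $J$ is finite either everywhere or nowhere, and accordingly $\lambda_*$ is $0$ or $\infty$. Apply Theorem \ref{main}.

iii) Let $\epsilon_n:=2^{-n}$ for $n\ge2$. Since $\mathrm{AE}(u)=1$, there are arbitrarily large numbers $c_n$ such that $p_n:=u'(c_n)$ satisfies
\[
u^*(p_n)=u(c_n)-p_nc_n\le\epsilon_n^2p_nc_n .
\]
Define $s_n$ by $e^{\rho s_n}=p_nc_n$. As $p_nc_n\ge u(c_n)/2$, we can choose $(c_n)$ increasing and such that $s_2\ge0$ and $s_{n+1}\ge s_n+2$.

The numbers $q_n:=(1-2\epsilon_n)/p_n$ increase. Let $q$ be a smooth non-decreasing function equal to $q_2$ on $[0,s_3]$ and to $q_n$ on $[s_n+1,s_{n+1}]$. Put
\[
a:=q_2/\rho,\qquad K(s):=a+\int_0^se^{\rho r}q(r)\dd r,\qquad F(K(s)):=e^{\rho s}q(s),
\]
and $F(k):=\rho k$ on $[0,a]$. This $F$ is smooth and increasing, it satisfies (F), and $K$ and $q$ agree with Definition \ref{defD}.

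On $[s_n,s_{n+1}]$ we have $q\le q_n$, so
\[
g(s,1-2\epsilon_n)\le e^{-\rho s}u^*(p_n)\le\epsilon_n^2e^{-\rho(s-s_n)}\le\epsilon_n .
\]
Parts iv), i) and iii) of Lemma \ref{gamma} then give $h(s)\le1-\epsilon_n$ and
\[
\gamma(s,1)+\epsilon_nm(s,1)\le\gamma(s,1-\epsilon_n)\le\epsilon_n^2e^{-\rho(s-s_n)} .
\]
By Lemma \ref{Dlem}, ii), $1\in D$. On the other hand, if $\lambda<1$, $n$ is large and $s\in[s_n+1,s_n+2]$, then
\[
g(s,\lambda)\ge e^{-\rho s}\Big(u(c_n)-\frac{\lambda c_n}{q_n}\Big)\ge e^{-2\rho}\Big(1-\frac\lambda{1-2\epsilon_n}\Big).
\]
So $J(\lambda)=\infty$. By i), $D=[1,\infty)$, and Theorem \ref{main}, ii) applies.
\end{proof}

For $u(c)=c^{1-\sigma}$ with $0<\sigma<1$, the condition in ii) reads $\int_0^\infty\big(e^{-\rho s}f(s)^{1-\sigma}\big)^{1/\sigma}\dd s<\infty$.

\section{Dynamic Programming}

In this section we assume, besides (F) and (U), that
\begin{equation}\label{F0}
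F>0\text{ on }(0,\infty),\qquad\int_0^a\frac{\dd k}{F(k)}=\infty .
\end{equation}
Bartaloni's technologies satisfy \eqref{F0}. Let $\Phi(k):=\exp(\rho\int_a^k\dd x/F)$ for $k>0$, and $\Phi(0):=0$. Then $\Phi$ is continuous, $F\Phi'=\rho\Phi$ on $(0,\infty)$, and $\Phi=\Psi$ on $[a,\infty)$.

\begin{defn}
A continuous function $v:[0,\infty)\to\mathbb R$ is a \emph{viscosity solution of HJB} if, for every $\varphi\in\mathcal C^1((0,\infty))$,
\begin{align*}
\rho v(x)&\le F(x)\varphi'(x)+u^*(\varphi'(x))&&\text{at each local maximum point }x>0\text{ of }v-\varphi,\\
\rho v(x)&\ge F(x)\varphi'(x)+u^*(\varphi'(x))&&\text{at each local minimum point }x>0\text{ of }v-\varphi.
\end{align*}
\end{defn}

We use two standard facts; see Bardi--Capuzzo-Dolcetta (1997), Chapter II. First, a viscosity solution satisfies \eqref{super} wherever it is differentiable. Second, a continuous function $\psi$ on $(0,\infty)$ is non-decreasing if every $\mathcal C^1$ function touching it locally from below has derivative $\ge0$ at the contact point. It is non-increasing if all these derivatives are $\le0$.

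For the second fact, suppose that $x<y$ and $\psi(x)>\psi(y)$. Take $\varphi$ with $\varphi'<0$, almost constant on $[x,y]$ and very negative at $y+1$. Then $\psi-\varphi$ has an interior minimum in $[x,y+1]$. The other case is symmetric.

\begin{thm}[\textbf{All the solutions of HJB}]\label{hjb}
Assume (F), (U) and \eqref{F0}. The viscosity solutions of HJB with $v(0)=0$ are exactly the functions $V_b$ with $\lambda_*/\rho\le b<\infty$. In particular such solutions exist if and only if $V$ is finite. In that case $V$ is the smallest of them, and the only one with $\rho v/\Psi\to\lambda_*$ at infinity.
\end{thm}

\begin{proof}
\emph{Each $V_b$ is continuous and vanishes at $0$.} Let $\lambda_*/\rho\le b<\infty$. The function $V_b$ is finite and non-decreasing, and \eqref{dpp} with $c=0$ shows that $V_b/\Phi$ is non-increasing. So $V_b$ is locally Lipschitz on $(0,\infty)$.

Fix $T,p>0$ and $\eta\in(0,1)$. An orbit starting from $k_0<\eta$ needs time at least $\int_{k_0}^\eta\dd x/F$ to reach $\eta$. By \eqref{F0}, for small $k_0$ all orbits stay in $[0,\eta]$ up to time $T$, and then $\int_0^Tc\le\eta+T\max_{[0,\eta]}F$. By \eqref{dpp},
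\[
0\le V_b(0)\le V_b(0^+)\le\frac{u^*(p)}\rho+p\Big(\eta+T\max_{[0,\eta]}F\Big)+e^{-\rho T}V_b(1).
\]
Let $\eta\to0$, and then $T,p\to\infty$.

\emph{Each $V_b$ is a solution.} Let $x>0$ and $\varphi(x)=V_b(x)$. Suppose that $\varphi\le V_b$ near $x$. For any $c_0\ge0$ there is a pair in $\Lambda(x)$ with $c=c_0$ for small times. The second inequality of \eqref{dpp} gives, as $T\to0$,
\[
\rho V_b(x)\ge u(c_0)+\varphi'(x)(F(x)-c_0).
\]
The supremum over $c_0$ is the required inequality.

Suppose next that $\varphi\ge V_b$ near $x$. If $\varphi'(x)\le0$ there is nothing to prove. Otherwise let $(k,c)\in\Lambda(x)$ be a maximizer from Proposition \ref{relaxed}. For this pair equality holds in \eqref{dpp}. So, for small $T$,
\[
0\le U_T(c)+e^{-\rho T}\varphi(k(T))-\varphi(x)\le\int_0^Te^{-\rho t}\big[F\varphi'+u^*(\varphi')-\rho\varphi\big](k(t))\dd t .
\]
The integrand is continuous near $t=0$. Divide by $T$ and let $T\to0$.

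\emph{Every solution has an admissible limit.} Let $v$ be a solution with $v(0)=0$. If $\varphi$ touches $v$ from below at $x$, then $0<\varphi'(x)\le\rho v(x)/F(x)$. If $\varphi$ touches $v/\Phi$ from below at $x$, the same bound applied to $\Phi\varphi$ gives $\varphi'(x)\le0$. Hence $v$ is non-decreasing and non-negative, and $v/\Phi$ is non-increasing. Let $b:=\lim_{k\to\infty}v/\Phi<\infty$. By Lemma \ref{lower}, $\rho b\ge\lambda_*$. By Theorem \ref{finite}, iii), the solution $V_b$ has the same limit.

\emph{The limit determines the solution.} Let $v$ and $w$ be solutions vanishing at $0$, with the same limit $b$. Let $\epsilon>0$, and suppose that $v-w-\epsilon\Phi$ is positive somewhere. This function vanishes at $0$ and tends to $-\infty$ at infinity. So its maximum points lie in the interior of a compact interval $Q\subset(0,\infty)$.

We double the variables, as in Crandall--Lions (1983). Let $(x_n,y_n)$ maximize
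\[
v(x)-w(y)-\epsilon\Phi(y)-\tfrac n2(x-y)^2
\]
on $Q^2$. Along a subsequence, $x_n$ and $y_n$ converge to the same maximum point of $v-w-\epsilon\Phi$. Put $p_n:=n(x_n-y_n)$. For large $n$ we can test $v$ at $x_n$ with slope $p_n$, and $w$ at $y_n$ with slope $p_n-\epsilon\Phi'(y_n)$. Since $u^*$ is non-increasing and $F\Phi'=\rho\Phi$, we get
\[
\rho v(x_n)\le F(x_n)p_n+u^*(p_n),\qquad\rho(w+\epsilon\Phi)(y_n)\ge F(y_n)p_n+u^*(p_n).
\]
By the second inequality, the $p_n$ are positive and bounded. Subtracting,
\[
\rho\big[v(x_n)-(w+\epsilon\Phi)(y_n)\big]\le\big(F(x_n)-F(y_n)\big)p_n\longrightarrow0,
\]
a contradiction. Hence $v\le w$, and by symmetry $v=w$.

The last assertions follow because $V=V_{\lambda_*/\rho}$ and $V_b$ is non-decreasing in $b$.
\end{proof}

\begin{rem}
Bartaloni (2014) proves that $V(0^+)=0$, and that $V(k)\to\infty$ and $V(k)/k\to0$ at infinity. If $L>\rho$, then $\Psi(k)=o(k)$, so every $V_b$ has these properties. They do not single out $V$ among the solutions of HJB.
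\end{rem}

We end with two consequences. The first recovers the local boundedness of the optimal control in Bartaloni's theorem.

\begin{cor}\label{last}
Assume (F), (U), \eqref{F0} and $\lambda_*<\infty$.

i) Every optimal control belongs to $L^\infty_{loc}([0,\infty))$.

ii) If $D$ is not open, and $F$ is $\mathcal C^1$ with $F'>\rho$ on $(0,\infty)$, then no $k_0>0$ has an optimal pair.
\end{cor}

\begin{proof}
i) Let $(k,c)$ be optimal. For almost every $t$, either $\dot k(t)=0$ and $c(t)=F(k(t))$, or $\dot k(t)\ne0$ and $k(t)>0$. We know that $V$ is locally Lipschitz on $(0,\infty)$ and satisfies \eqref{super} wherever it is differentiable. So in the second case the argument leading to \eqref{feedback} gives $c(t)=I(p)$ with $u^*(p)\le\rho V(k(t))$. As $u^*(0^+)=\infty$, this keeps $p$ away from $0$ on bounded time intervals.

ii) Let $(k,c)$ be optimal at $k_0>0$. Its translates are optimal too, so $\bar k:=\sup k$ is finite by Theorem \ref{main}, ii). We integrate by parts and use that $F(x)-\rho x$ is increasing. For every $T\ge0$,
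\[
\rho\int_0^\infty e^{-\rho t}c(T+t)\dd t=\rho k(T)+\rho\int_0^\infty e^{-\rho t}\big[F(k(T+t))-\rho k(T+t)\big]\dd t\le F(\bar k).
\]
Jensen's inequality gives $\rho V(k(T))\le u(F(\bar k))$, and by continuity $\rho V(\bar k)\le u(F(\bar k))$. The constant pairs show that $\rho V\ge u\circ F$ everywhere. So $u\circ F/\rho$ touches $V$ from below at $\bar k$, with slope $p=u'(F(\bar k))F'(\bar k)/\rho$. By Theorem \ref{hjb}, $u(F(\bar k))\ge F(\bar k)p+u^*(p)$. This forces $p=u'(F(\bar k))$, that is, $F'(\bar k)=\rho$, a contradiction.
\end{proof}

In Example \ref{critical} one can complete $F$ to a concave--convex--concave function with $F'>1$. For $\nu>1$ the resulting problem satisfies all of Bartaloni's assumptions except \eqref{old}. Its value function is finite and is a viscosity solution of HJB, yet no positive initial capital has an optimal control.

\end{document}
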